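# Learning the Structure of a Graphical Model from a Distributed Stream: Tight Communication Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network fitted to distributed, evolving data can go out of date in two ways: its parameters drift, and its graph stops being the right one. Zhang, Tirthapura and Cormode showed how to maintain the parameters of a fixed graph with little communication, and left open the problem of learning the graph as the data arrives.

We determine the communication complexity of this problem up to polylogarithmic factors. Suppose that $m$ observations of $n$ variables arrive at $k\ge2$ sites. A coordinator must hold a network of in-degree at most $d$ whose average log-likelihood is within $\epsilon$ of the best such network. For every fixed $d$ and domain size, the randomized complexity is

$$\tilde\Theta\Big(\Big(k+\min\Big\{\frac{\sqrt k\,n^{2+d/2}}{\epsilon},\ \frac{n^3}{\epsilon^2}\Big\}\Big)\log m\Big)\ \text{bits},$$

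and the deterministic complexity is $\tilde\Theta(k\min\{n^{2+d/2}/\epsilon,\ n^3/\epsilon^2\}\log m)$ bits. At high accuracy, the cost thus grows as the square root of the number of candidate parent sets. The lower bounds hold even if only the graph is maintained and a topological order is given.

## 1 Introduction

Graphical models are often built from data that is collected in many places and keeps growing. Consider monitors in a computer network, each recording many attributes of the connections it sees. A Bayesian network describes the joint distribution of these attributes by a directed acyclic graph (DAG), with one conditional probability distribution (CPD) for each variable given its parents. When the traffic changes, the CPDs change, and so may the best choice of parents.

Zhang, Tirthapura and Cormode [21] studied Bayesian networks in the continuous distributed monitoring model [9]. There, $k$ sites receive observations, and a coordinator must keep a model of their union up to date. For a *given* graph on $n$ variables, with bounded in-degree and domain size, they approximate the maximum likelihood parameters using $\tilde O(\sqrt k\,n^{3/2}\epsilon^{-1}\log m)$ messages over $m$ observations. They left open how to learn the graph "live".

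The difficulty is the number of alternatives. With in-degree $d$, there are about $n^{d+1}$ pairs of a variable and a parent set, and a pair unused now may be needed later. Running distributed counters for all of them costs $\tilde O(\sqrt k\,n^{d+2}/\epsilon)$ each time the stream doubles. Maintaining a random sample avoids this dependence on $d$, but costs $\tilde O(k+n^3/\epsilon^2)$ bits per doubling. The graph itself takes only $O(n\log n)$ bits, so much cheaper methods might be hoped for. To our knowledge, no lower bound for this problem was known.

**Contributions.** We settle the communication cost of learning the structure live, for all fixed $d$ and domain sizes.

— We give a randomized algorithm, CHECKPOINT, which costs $\tilde O(k+\min\{\sqrt k\,n^{2+d/2}/\epsilon,\ n^3/\epsilon^2\})$ bits per doubling. It saves a factor $n^{d/2}$ over distributed counters. A deterministic algorithm, DYADIC, costs $\tilde O(k\min\{n^{2+d/2}/\epsilon,\ n^3/\epsilon^2\})$ bits per doubling (Section 4).

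— Our main result is that both algorithms are optimal in $n$, $k$, $\epsilon$ and $m$ simultaneously, up to factors polylogarithmic in $n$, $k$ and $n/\epsilon$ (Section 5). Maintaining one good graph is therefore as expensive as maintaining the scores of all graphs.

— For trees, the cost at high accuracy is $\tilde\Theta(\sqrt k\,n^{5/2}/\epsilon)$ bits per doubling, attained in polynomial time. We also obtain tight bounds for static distributed data and for multi-pass streams (Section 6).

The lower bound has three ingredients. First, we construct a distribution under which each of $n/2$ variables has about $n^d$ equally good parent sets, and every other choice is clearly worse. Second, we show that a site can write an arbitrary bit into each of these ties using a small amount of data, and later erase all these bits exactly. Third, we prove that deciding the ties is hard: it requires about as much communication as sending every bit. Because the bits can be erased, this cost recurs many times in each doubling of the stream.

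## 2 Prior and Related Work

The closest work is [21], whose algorithms are built from the randomized counters of Huang, Yi and Zhang [13]. We borrow three devices from [13]: coarse tracking of the stream length, summarizing completed blocks while sampling the remainder, and organizing a hard stream into rounds of growing size. Lemma 12 adapts their $\Omega(k)$ bound for counting. Cormode *et al.* [10] maintain random samples in the same model, and Woodruff and Zhang [19] prove lower bounds for frequency moments, heavy hitters and quantiles.

For centralized data, Chow and Liu [8] find the maximum likelihood tree. Bhattacharyya *et al.* [4] analyze the sample complexity of that algorithm, and McGregor and Vu [16] give a streaming algorithm for finding a good tree. For $d\ge2$, structure optimization is NP-hard in general [7]; our concern is communication. Tavassolipour *et al.* [18] learn Gaussian trees when the variables are divided among machines, whereas we divide the observations.

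In the static setting, Dagan and Shamir [11] bound the communication needed to identify one planted correlation. Braverman *et al.* [5] prove a distributed data processing inequality and apply it to sparse mean estimation. Lemma 6(b) is a binary case of their inequality, and Lemma 6(a) is the disjointness argument of Bar-Yossef *et al.* [3]. Liberty *et al.* [15] encode data into low-order marginals to show that sampling is an optimal way to sketch them. Their sketches must answer marginal queries. Our coordinator reveals only one near-optimal graph, and must do so continuously.

## 3 Preliminaries

Each variable $X_1,\dots,X_n$ takes at most $J$ values. Let $\mathcal G_d$ be the set of DAGs on these variables with in-degree at most $d$, where $1\le d<n$. We write

$$K=J^{d+1},\qquad \alpha=\epsilon/n,$$

and assume $0<\alpha\le1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n,k,K,1/\alpha$ and the inverse failure probability. It hides no dependence on $m$. Entropy $H$ and mutual information $I$ are in nats, and $\mathrm{TV}$ denotes total variation distance.

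**Likelihood.** Let $P_t$ be the empirical distribution of the first $t$ observations. The average log-likelihood of a network $Q$ is $\ell_t(Q)=\mathbb E_{x\sim P_t}[\ln Q(x)]$.

**Lemma 1** ([14, Chapter 18]). *The maximum of $\ell_t(Q)$ over networks with graph $G$ is*

$$\ell_t(G)=-\sum_{v=1}^n H_{P_t}\big(X_v\mid \mathsf{par}_G(X_v)\big).$$

**The Monitoring Model.** We use the model of [13]. Each observation arrives at one of $k$ sites, and each site has a two-way channel to the coordinator. A party acts only on receiving an observation or a message, and has no clock. Messages are nonempty, self-delimiting bit strings. They are delivered, in an order fixed by some rule, before the next observation arrives. The stream, including its assignment to sites, is arbitrary but fixed in advance. The cost of an algorithm is its expected number of bits, maximized over streams of length at most $m$.

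**Standard Facts.** We use the following results.

**Fact 1** ([1]). *For fixed $d$ and $n\ge4d$, there is a multiset $\mathcal U\subseteq\{\pm1\}^n$ of size $n^{O(d)}$ such that any $4d$ coordinates of a random element are independent and uniform.*

**Fact 2** (Bonami's lemma [17, Chapter 9]). *A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\mathbb E f^4\le 9^d(\mathbb E f^2)^2$.*

**Fact 3** (a case of the Sauer–Shelah lemma; see [2]). *If $\mathcal R\subseteq\{\pm1\}^M$ and $|\mathcal R|>2^{0.993M}$, then $\mathcal R$ realizes every sign pattern on some set of at least $0.45M$ coordinates.*

The constant in Fact 3 holds because the binary entropy of $0.45$ is less than $0.993$ bits.

**Our Objective: A Near-Optimal Structure.** Let $\mathrm{OPT}_t=\max_{G\in\mathcal G_d}\ell_t(G)$.

**Definition 1** (Structure Tracking Problem). A network $Q$ with graph in $\mathcal G_d$ is *$\epsilon$-optimal* at time $t$ if $\ell_t(Q)\ge \mathrm{OPT}_t-\epsilon$. An algorithm solves *$(\epsilon,\delta)$ structure tracking* if, for every stream and every $t$, the coordinator holds an $\epsilon$-optimal network at time $t$ with probability at least $1-\delta$.

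Equivalently, $\mathrm{KL}(P_t\|Q)$ must be within $\epsilon$ of its minimum over such networks. Replacing $\delta$ by $\delta/m$ gives correctness at all times at once. We call $G\in\mathcal G_d$ $\epsilon$-optimal if $\ell_t(G)\ge\mathrm{OPT}_t-\epsilon$. The graph of an $\epsilon$-optimal network is $\epsilon$-optimal.

## 4 Distributed Streaming Structure Learning

For a set $F$ of $d+1$ variables, let $\mathcal C_F$ be the table that counts how often each assignment to $F$ occurs in the data. It has at most $K$ cells. Estimates $(\mathcal A_F)_F$ are *$r$-accurate* if $\|\mathcal A_F-\mathcal C_F\|_1\le r$ for every $F$.

### 4.1 Master Algorithm Using Approximate Tables

Our algorithms differ only in how they maintain the tables. The coordinator turns tables into a network as follows. Call a CPD *smooth* if all its entries are at least $\alpha/(4J)$.

> **Algorithm 1: QUERY**
> 1. For each variable $v$ and parent set $S$ with $|S|\le d$, choose a set $F\supseteq S\cup\{v\}$ of size $d+1$. Marginalize $\mathcal A_F$ to a table $\mathcal A_{v,S}$.
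> 2. Find the smooth CPD $\theta$ that maximizes the score $\sum_{a,w}\mathcal A_{v,S}(a,w)\ln\theta(a\mid w)$.
> 3. Return the graph in $\mathcal G_d$ with the largest total score, together with these CPDs.

**Lemma 2.** *Let $\eta=\alpha/(4\ln(4J/\alpha))$. If the tables are $\eta t$-accurate at time $t$, then QUERY returns an $\epsilon$-optimal network.*

*Proof.* Marginalizing does not increase $\ell_1$ error. So for every network $Q$ with smooth CPDs, the total score divided by $t$ is within $n\eta\ln(4J/\alpha)=\epsilon/4$ of $\ell_t(Q)$. The returned network is therefore within $\epsilon/2$ of the best smooth network.

Now take an optimal network and mix each CPD with the uniform distribution, giving the latter weight $\alpha/4$. The result is smooth, and its log-likelihood is lower by at most $-n\ln(1-\alpha/4)\le\epsilon/2$. ∎

### 4.2 Strawmen: Counters Alone and Samples Alone

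For $k\le1/\eta^2$, we could run a counter of [13] with relative error $\eta$ for every cell. This costs $\tilde O(K\sqrt k\,n^{d+2}\epsilon^{-1}\log m)$ messages. It ignores the fact that a single observation, which takes only $b=n\lceil\log_2J\rceil$ bits, updates all the tables.

Sampling uses this fact. Let $\Lambda=\ln(2^{K+1}n^{d+1}/\delta)=\tilde O(K)$.

**Lemma 3.** *Given at most $M$ observations, keep observation $i$ independently with probability $p_i\ge p$, and give it weight $1/p_i$. If $p\ge\min\{1,\ 8\Lambda(M+r)/r^2\}$, then the weighted tables are $r$-accurate with probability at least $1-\delta$.*

*Proof.* There is no error if $p=1$. Otherwise, fix $F$ and a set of its cells. The total error on these cells is a sum of independent centered variables, each bounded by $1/p$, with total variance at most $M/p$. By Bernstein's inequality, it exceeds $r/2$ in absolute value with probability at most

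$$2\exp\Big(-\frac{pr^2}{8M+4r/3}\Big)\le 2e^{-\Lambda}.$$

Take a union bound over at most $n^{d+1}2^K$ choices. The $\ell_1$ error is at most twice the largest absolute error on a set of cells. ∎

Sampling the whole stream thus needs about $\Lambda/\eta^2$ observations per doubling, which is expensive when $\epsilon$ is small.

### 4.3 CHECKPOINT: Combining Tables and Samples

In CHECKPOINT, each site occasionally sends all its tables. Samples are used only for the *pending* observations, meaning those received since the site's last checkpoint. Few observations are pending, so a much lower sampling rate suffices.

All parties track the scale of the stream as in [13]. A site sends a constant-size message whenever its local count reaches a power of two. Let $N$ be the largest power of two not exceeding the sum of the last reported counts. The coordinator announces each doubling of $N$ to all sites. This costs $O(k\log m)$ bits in total and ensures $N\le t<4N$.

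> **Algorithm 2: CHECKPOINT$(\eta,\sigma)$**, run by a site on each new observation
> 1. Update $N$.
> 2. Forward the observation with probability $p=\min\{1,\ 32\Lambda(\sigma+\eta)/(\eta^2N)\}$. The coordinator stores it with weight $1/p$.
> 3. If more than $\sigma N/k$ observations are pending here, send the tables of all data this site has received, rounded to the nearest multiple of $\eta N/(kK)$. The coordinator discards this site's older tables and samples.
>
> The estimate $\mathcal A_F$ is the sum of the stored tables and the stored weighted samples.

One checkpoint takes $W=O(n^{d+1}K\log(kK/\eta))$ bits.

**Theorem 1.** *CHECKPOINT solves $(\epsilon,\delta)$ structure tracking using*

$$\tilde O\Big(\Big(k+J^{d+1}\min\Big\{\frac{\sqrt k\,n^{2+d/2}}{\epsilon},\ \frac{n^3}{\epsilon^2}\Big\}\Big)\log m\Big)\ \text{bits}.$$

*Proof.* Fix $t$. The value of $N$ and the checkpoint times depend only on the stream. At most $\sigma N$ observations are pending. Since $N$ never decreases, each was sampled with probability at least the current $p$. By Lemma 3, their weighted tables are $(\eta N/2)$-accurate with probability at least $1-\delta$. Rounding adds an $\ell_1$ error of at most $kK\cdot\eta N/(2kK)=\eta N/2$ to each table. The estimates are thus $\eta t$-accurate, and Lemma 2 applies.

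Now fix one of the $O(\log m)$ values of $N$. While it is in force, the stream has fewer than $4N$ observations. Hence at most $4Np$ are forwarded in expectation. Each checkpoint clears more than $\sigma N/k$ pending observations, so there are at most $4k/\sigma$ checkpoints. The cost for this value of $N$ is

$$O\Big(\frac{kW}{\sigma}+\frac{b\Lambda\sigma}{\eta^2}+\frac{b\Lambda}{\eta}\Big).$$

Choosing $\sigma=\eta\sqrt{kW/(b\Lambda)}$ gives $O\big((\sqrt{kWb\Lambda}+b\Lambda)/\eta\big)=\tilde O(K\sqrt k\,n^{2+d/2}/\epsilon)$.

Alternatively, set $\sigma=4$ and omit step 3. At most $\sigma N$ observations are still pending, and the cost is $O(b\Lambda/\eta^2)=\tilde O(Kn^3/\epsilon^2)$. We use the cheaper setting. ∎

### 4.4 DYADIC: A Deterministic Algorithm

In DYADIC, each site works alone and keeps its own tables accurate relative to its local count. Suppose that this count lies in $[N,2N)$, where $N$ is a power of two. If $N<2/\eta$, the site forwards every observation.

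Otherwise, it divides its whole history into chunks of $\lceil\eta N/2\rceil\le\eta N$ observations. There are at most $4/\eta$ complete chunks. A *run of level $i$* is an aligned group of $2^i$ chunks, so there are $\Delta=\lfloor\log_2(4/\eta)\rfloor+1$ levels. For each complete run, the site sends a summary that is $r$-accurate, with $r=\eta N/(2\Delta)$. The summary is either the rounded tables of the run or a weighted subset of it, whichever is shorter. When $N$ doubles, the site starts again with the new chunks.

**Theorem 2.** *DYADIC maintains an $\epsilon$-optimal network at all times, using*

$$\tilde O\Big(kJ^{d+1}\min\Big\{\frac{n^{2+d/2}}{\epsilon},\ \frac{n^3}{\epsilon^2}\Big\}\log m\Big)\ \text{bits}.$$

*Proof.* The complete chunks form a disjoint union of at most $\Delta$ runs, and at most $\eta N/2$ observations remain. Adding the summaries of these runs gives $\eta N$-accurate local tables. Their sum over the sites is $\eta t$-accurate, so Lemma 2 applies.

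Tables rounded to multiples of $r/K$ are $r$-accurate and take $O(W)$ bits. A run of level $i$ has length $M$ with $M/r\le2^{i+1}\Delta$. By Lemma 3 with $\delta=1/3$ and Markov's inequality, it has an $r$-accurate weighted subset of $O(\Lambda4^i\Delta^2)$ observations. The site can find one by exhaustive search.

There are at most $4/(\eta2^i)$ runs of level $i$, and $2^i\le4/\eta$. So level $i$ costs

$$O\Big(\frac{\min\{W,\ b\Lambda4^i\Delta^2\}}{\eta2^i}\Big)=O\Big(\min\Big\{\frac{\Delta\sqrt{Wb\Lambda}}{\eta},\ \frac{\Delta^2b\Lambda}{\eta^2}\Big\}\Big).$$

Sum over the $\Delta$ levels, the $O(\log m)$ values of $N$, and the $k$ sites. ∎

**Comparison with the strawmen.** Fix $J$ and $d$, and ignore logarithms. The quantity $\sqrt k\,n^{2+d/2}/\epsilon$ is the geometric mean of $kn^{d+1}$, the cost of collecting all tables once, and $n^3/\epsilon^2$, the cost of sampling. It always improves on counters by a factor $n^{d/2}$. It improves on sampling exactly when $\epsilon<n^{1-d/2}/\sqrt k$.

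## 5 Matching Lower Bounds

In this section, all variables take values in $\{\pm1\}$, and all constants depend only on $d$. For a sufficiently small constant $c$ and a sufficiently large constant $C$, we assume

$$k\ge2,\qquad n\ge C,\qquad \alpha\le c,\qquad m\ge(kn/\alpha)^C.\tag{1}$$

Let $h=\lfloor n/2\rfloor$.

### 5.1 A Selection Problem

**Definition 2.** In $\mathrm{SELECT}(L,q,\gamma)$, each of $q$ sites holds a matrix $z^j\in\{0,1\}^{h\times L}$. Let $\bar z$ be the average of these matrices. The goal is to output columns $a_1,\dots,a_h$ such that $\bar z_{i,a_i}\ge\max_a\bar z_{i,a}-\gamma$ for at least $0.9h$ rows $i$.

We consider blackboard protocols with public and private coins. The transcript $\Pi$ consists of the public coins and the blackboard, and it determines the output. The probability of any transcript is a product of $q$ factors, each depending on the input of one site [3]. Write $\Pi(\nu)$ for the distribution of the transcript when the input has distribution $\nu$.

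We begin with one bit per site, and define two pairs of distributions $(\nu_0,\nu_1)$. In each pair, $\nu_1$ is a product distribution, and $\nu_0$ is a product distribution given an auxiliary variable $D$.

- **Pair (a).** Here $q=2$ and $D$ is uniform in $\{1,2\}$. Under $\nu_0$, site $D$ has a uniform bit and the other site has $0$. Under $\nu_1$, both sites have $1$.
- **Pair (b).** Here $D$ is constant and $\gamma\le1/8$. The bits are independent, with mean $1/2$ under $\nu_0$ and mean $1/2+2\gamma$ under $\nu_1$.

**Lemma 4** ([3]). *Let $\mathsf h$ be the Hellinger metric, $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$. Then $\mathrm{TV}\le\sqrt2\,\mathsf h$. If $Z$ is a uniform bit, then $I(Z;Y)\ge(\ln2)\,\mathsf h^2(Y|_{Z=0},Y|_{Z=1})$ for every random variable $Y$.*

**Lemma 5** (cut-and-paste [3]). *For a protocol with two sites, $\mathsf h(\Pi(00),\Pi(11))=\mathsf h(\Pi(10),\Pi(01))$.*

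**Lemma 6.** *Let $(Z,D)$ be distributed as under $\nu_0$. Every protocol satisfies*

$$\mathrm{TV}\big(\Pi(\nu_0),\Pi(\nu_1)\big)^2\le\kappa\,I(Z;\Pi\mid D),$$

*where $\kappa=O(1)$ for pair (a) and $\kappa=16\gamma^2$ for pair (b).*

*Proof.* (a) Let $u_1=\mathsf h(\Pi(00),\Pi(10))$ and $u_2=\mathsf h(\Pi(00),\Pi(01))$. By Lemma 4, the information is at least $\frac{\ln2}2(u_1^2+u_2^2)$. By Lemma 5, $\mathsf h(\Pi(00),\Pi(11))\le u_1+u_2$. Hence both $\Pi(\nu_0)$ and $\Pi(\nu_1)$ are within total variation distance $\sqrt2(u_1+u_2)$ of $\Pi(00)$, and the claim follows.

(b) Write the bits as signs, and let $\beta=4\gamma\le1/2$. Under $\nu_0$, the signs remain independent given $\Pi$. Let $\mu_j$ be their conditional means. Then $\mathbb E\mu_j=0$, and Pinsker's inequality gives $I(Z;\Pi)\ge\frac12\sum_j\mathbb E\mu_j^2$.

The density of $\Pi(\nu_1)$ with respect to $\Pi(\nu_0)$ is $\mathbb E[\prod_j(1+\beta Z_j)\mid\Pi]=\prod_j(1+\beta\mu_j)$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,

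$$\mathrm{KL}\big(\Pi(\nu_0)\,\|\,\Pi(\nu_1)\big)\le\beta^2\sum_j\mathbb E\mu_j^2\le2\beta^2I(Z;\Pi).$$

Apply Pinsker's inequality once more. ∎

We now plant one good column in each row. The transcripts for two different planted columns will be close, because each is close to the transcript obtained by planting both.

**Lemma 7.** *Let $L\ge2$ and $\gamma\le1/8$. There is an input distribution under which every protocol that solves $\mathrm{SELECT}(L,q,\gamma)$ with probability at least $2/3$ has expected length*

*(a) $\Omega(hL)$, if $q=2$;*

*(b) $\Omega(hL/\gamma^2)$, if $q\ge2\ln(100L)/\gamma^2$.*

*Proof.* Use the corresponding pair $(\nu_0,\nu_1)$. Let $Z_{i,a}\in\{0,1\}^q$ collect the bits of all sites at entry $(i,a)$. Choose independent uniform columns $s=(s_1,\dots,s_h)$. Independently for each entry, draw $Z_{i,a}$ from $\nu_1$ if $a=s_i$, and from $\nu_0$ otherwise. Let $D$ collect the auxiliary variables, and let $\Gamma$ be the expected length.

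In each row, the planted average exceeds all the others by more than $\gamma$ with probability at least $0.99$. In case (a) this always holds. In case (b) it follows from Hoeffding's inequality, because each average deviates by $\gamma/2$ or more in a given direction with probability at most $e^{-q\gamma^2/2}\le1/(100L)$. For a uniformly random row $i$, therefore,

$$p:=\mathbb P[a_i=s_i]\ge\tfrac23\cdot0.9-0.01=0.59.$$

Let $\Pi_i^a$ be the distribution of the transcript given $s_i=a$. Below, "avg" is the average over rows $i$ and ordered pairs $a\ne a'$. Considering the event $a_i=a$ gives

$$\operatorname{avg}\,\mathrm{TV}(\Pi_i^a,\Pi_i^{a'})\ge p-\frac{1-p}{L-1}\ge0.18.\tag{2}$$

The entries are independent given $(s,D)$, so

$$\sum_{i,a}I(Z_{i,a};\Pi\mid s,D)\le I(Z;\Pi\mid s,D)\le\Gamma.$$

Let $I_{i,a,a'}=I(Z_{i,a};\Pi\mid s,D,\,s_i=a')$. It follows that $\operatorname{avg}I_{i,a,a'}\le\Gamma/(h(L-1))$.

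Fix $(i,a,a')$ and construct a protocol with one bit per site. The sites put their bits at entry $(i,a)$ and set $s_i=a'$. They publicly draw the rest of $s$ and the auxiliary variables of all other entries. They then fill those entries using private coins, and run the given protocol.

Under $\nu_0$, this protocol has information $I_{i,a,a'}$, and the simulated transcript has distribution $\Pi_i^{a'}$. Under $\nu_1$, both $a$ and $a'$ are planted in row $i$. Call the resulting distribution $\Pi_i^{\{a,a'\}}$; it is symmetric in $a$ and $a'$. Lemma 6 gives

$$\mathrm{TV}\big(\Pi_i^{a'},\Pi_i^{\{a,a'\}}\big)\le\sqrt{\kappa I_{i,a,a'}}.$$

By the triangle inequality and concavity, the left side of (2) is at most $2\sqrt{\kappa\Gamma/(h(L-1))}$. Hence $\Gamma=\Omega(hL/\kappa)$. ∎

**Lemma 8.** *Let $L$ be even and $q\ge800\ln L$. Every deterministic protocol for $\mathrm{SELECT}(L,q,1/40)$ has worst-case length $\Omega(qhL)$.*

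*Proof.* Let $M=hL/2$. Restrict each site to matrices with complementary pairs of entries $(1\pm w_{i,a})/2$, where $w\in\{\pm1\}^{h\times L/2}$. An output $o$ then consists of a position $a_i$ and a sign $\sigma_i$ for each row. Write $\langle o,w\rangle=\sum_i\sigma_iw_{i,a_i}$. A correct output $o$ satisfies, for every $o'$,

$$\sum_j\big(\langle o',w^j\rangle-\langle o,w^j\rangle\big)\le2q\Big(\frac h{40}+\frac h{10}\Big)=\frac{qh}4.\tag{3}$$

Suppose that the length $\Gamma$ satisfies $\Gamma+1\le qM/2000$. For uniform inputs, let $V=\sum_i\max_a|\sum_jw^j_{i,a}|$. The sub-Gaussian maximal inequality gives $\mathbb EV\le h\sqrt{2q\ln L}\le qh/20$. By Markov's inequality, the transcripts with $\mathbb E[V\mid\Pi]\le qh/10$ have total probability at least $1/2$. One of them has probability at least $2^{-\Gamma-1}$. Let $o$ be its output, and let $\mathcal R_1\times\dots\times\mathcal R_q$ be its set of inputs. At least $0.9q$ sites have $|\mathcal R_j|\ge2^{0.995M}$.

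Let $\mu_j$ be the mean of $\langle o,w\rangle$ over $\mathcal R_j$, so that $\sum_j\mu_j\le qh/10$. Define

$$\mathcal R_j'=\{w\in\mathcal R_j:\langle o,w\rangle\le\mu_j+1\}.$$

Markov's inequality for $\langle o,w\rangle+h\in[0,2h]$ gives $|\mathcal R'_j|\ge|\mathcal R_j|/(2h+1)$. Since $h$ is large and $M\ge h$, Fact 3 applies to at least $0.9q$ of these sets. Each of those realizes all sign patterns on a set $E_j$ of at least $0.45M$ entries. For the remaining sites, let $E_j=\emptyset$.

Draw the positions and signs of $o'$ uniformly. Choose $w^j\in\mathcal R_j'$ to agree with the signs of $o'$ at the selected entries in $E_j$, without looking at the other signs. The other rows contribute zero in expectation, so $\mathbb E\langle o',w^j\rangle=|E_j|/(L/2)$. For some $o'$, the left side of (3) is therefore at least

$$0.9\cdot0.45\,qh-0.1\,qh-q>qh/4.$$

But the protocol outputs $o$ on $(w^1,\dots,w^q)$, which is a contradiction. ∎

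### 5.2 Encoding Bits as Observations

Divide the variables into $h$ *targets* $y_1,\dots,y_h$ and $n-h$ *sources* $x_1,\dots,x_{n-h}$. For a set $S$ of sources, let $\chi_S=\prod_{v\in S}x_v$. A parent set is *regular* if it consists of exactly $d$ sources.

**The background.** Let $B$ be the equal mixture of two distributions. In the first, all variables are independent and uniform. In the second, all sources equal $1$, and the targets are independent with mean $1/2$. By symmetry, all regular parent sets of a variable $v$ give the same conditional entropy under $B$. Call it $H_v^*$.

**Lemma 9.** *There is a constant $\zeta>0$ such that every irregular parent set of $v$, of size at most $d$, gives conditional entropy at least $H_v^*+\zeta$ under $B$.*

*Proof.* Under $B$, a parent that is a target can be replaced by an unused source times an independent sign of mean $1/2$. This preserves the joint distribution of $v$ and its parents. A missing parent can be supplied by an unused source times an independent uniform sign, which carries no information.

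The conditional entropy in question therefore equals $H(v\mid Y)$, where $Y$ is the coordinatewise product of a regular parent vector $x_S$ and an independent sign vector $\xi$. The vector $\xi$ is not constant, and equals $\mathbf 1$ with positive probability. We have

$$H(v\mid Y)-H_v^*=I(v;x_S\mid Y).$$

Given $Y=\mathbf 1$, both $x_S=\mathbf 1$ and $x_S\neq\mathbf 1$ have positive probability. The conditional mean of $v$ is positive in the first case and zero in the second. So the information is positive. It depends only on the type of $v$ and the number of parents of each type, which leaves finitely many cases, independent of $n$. ∎

**The signal.** Let $\mathcal U$ be as in Fact 1, and identify the sources with its first $n-h$ coordinates. Fix distinct regular sets $S_1,\dots,S_L$, where $L\le\binom hd$, and let $\rho=3^{-d}L^{-1/2}$. The next lemma uses a classical duality argument from the theory of lacunary series. The square root in $\rho$ is the source of the exponent $d/2$.

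**Lemma 10.** *For every $z\in\{0,1\}^L$, there is $g:\mathcal U\to[-1,1]$ such that $\mathbb E_{\mathcal U}[g\chi_{S_a}]=\rho z_a$ for all $a$, and $\mathbb E_{\mathcal U}[g\chi_S]=0$ for every other set $S$ of at most $d$ sources.*

*Proof.* Let $f=\sum_{|S|\le d}f_S\chi_S$, and take norms under the uniform measure on $\mathcal U$. By $4d$-wise independence, $\|f\|_2^2=\sum f_S^2$, and Fact 2 holds on $\mathcal U$. Combining it with Hölder's inequality $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$ gives $\|f\|_2\le3^d\|f\|_1$. Hence

$$\Big|\rho\sum_az_af_{S_a}\Big|\le\rho\sqrt L\,\|f\|_2\le\|f\|_1.$$

By the Hahn–Banach theorem, this linear functional extends to $L^1(\mathcal U)$ with norm at most $1$. The extension has the form $f\mapsto\mathbb E[gf]$ with $|g|\le1$. ∎

**Blocks.** Let $R$ be an even integer, chosen below. We use three kinds of *block*, each containing $R|\mathcal U|$ observations.

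- A *background block* contains, for each $u\in\mathcal U$, $R/2$ copies of each of two observations. The first is $u$. The second has all sources equal to $1$ and $y_i=\max(u_{2i-1},u_{2i})$. Since $2(d+1)\le4d$, the block agrees with $B$ on every set of $d+1$ variables.
- The *signal block* $\mathcal E(z)$ encodes $z\in\{0,1\}^{h\times L}$. Apply Lemma 10 to row $i$ to obtain $g_i$. For each $u\in\mathcal U$ and $l\in\{1,\dots,R\}$, include the observation whose sources come from $u$, and in which $y_i=1$ exactly when $l\le R(1+g_i(u))/2$.
- The *erasing block* $\mathcal E^-(z)$ is $\mathcal E(z)$ with all targets negated.

In $\mathcal E(z)$, the mean of $y_i$ given $u$ is within $2/R$ of $g_i(u)$. Each correlation $\mathbb E[y_i\chi_S]$ with $|S|\le d$ is therefore within $2/R$ of the value prescribed by Lemma 10. In the union of $\mathcal E(z)$ and $\mathcal E^-(z)$, the vector $(y_i,x_S)$ is exactly uniform for every regular $S$.

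Correlations involving several targets are not erased. Lemma 9 ensures that a good graph makes little use of them.

### 5.3 The Hard Stream

Fix parameters $(L,q,\gamma)$ with $L\le\binom hd$, $q\le k$ and $\gamma\le1/8$. Let $A$ be a large integer constant and $c_1$ a small constant, both chosen below. We require

$$T:=\Big\lfloor\frac{c_1\gamma}{\alpha\sqrt L}\Big\rfloor\ge1.\tag{4}$$

The stream has phases $r=0,1,2,\dots$. Phase $r$ begins with $2^rAqT$ background blocks at site $1$, and continues with $T$ rounds. Each round has its own instance $(z^1,\dots,z^q)$ of SELECT, and proceeds as follows.

1. For $j=1,\dots,q$ in turn, site $j$ receives $2^r$ copies of $\mathcal E(z^j)$. The end of this step is the round's *query time*.
2. Each site $j$ receives $2^r$ copies of $\mathcal E^-(z^j)$.

**Lemma 11.** *We can choose $A$, $c_1$ and $R=O(\sqrt L/\gamma)$ so that the following holds for all instances. Let $G$ be $\epsilon$-optimal at the query time of a round. Set $a_i=a$ if $\mathsf{par}_G(y_i)=S_a$, and set $a_i=1$ if there is no such $a$. Then $(a_i)$ solves that round's instance.*

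*Proof.* At the query time, let $\lambda$ be the fraction of observations outside background blocks. Let $\tau$ be the fraction belonging to the current round. By construction,

$$\frac1{2(A+2)T}\le\tau\le\lambda\le\frac2A.\tag{5}$$

*Step 1: almost all targets have regular parents and no children.* Let $\omega=\zeta/(400d)$. On every set of $d+1$ variables, $P_t$ is within total variation distance $2/A$ of $B$. Take $A$ large enough that every conditional entropy with at most $d$ parents is within $\omega$ of its value under $B$.

Consider the graph in which $d$ sources have no parents and are the parents of all other variables. Its log-likelihood is at least $-\sum_vH_v^*-d\ln2-n\omega$. If $G$ has $n'$ irregular parent sets, Lemma 9 gives $\ell_t(G)\le-\sum_vH_v^*-\zeta n'+n\omega$. By (1), it follows that

$$\zeta n'\le d\ln2+2n\omega+\epsilon\le4n\omega.$$

So $n'\le n/(100d)$. Every child of a target has an irregular parent set, so at most $dn'\le n/100$ targets have children. Call a target *free* if it has a regular parent set and no children. All but $n/50\le h/20$ targets are free.

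*Step 2: among regular parent sets, the signal decides.* Write $\bar z_{i,S}=\bar z_{i,a}$ if $S=S_a$, and $\bar z_{i,S}=0$ for every other regular $S$. The signals of earlier rounds have been erased. Hence the distribution of $(y_i,x_S)$ is

$$P(y,x)=(1-\lambda)B(y,x)+2^{-d-1}\Big(\lambda+y\sum_{S'\subseteq S}w_{S'}\chi_{S'}(x)\Big).\tag{6}$$

All the coefficients satisfy $|w_{S'}|\le\tau$. The top coefficient $w_S$ is within $2\tau/R$ of $\tau\rho\bar z_{i,S}$, and the others are within $2\tau/R$ of zero. The background term is

$$B(y,x)=2^{-d-2}+\frac{2+y}8\,\mathbb 1[x=\mathbf 1].$$

Let $\phi(\lambda,w)=-H(y\mid x)$ under (6). This is the same function for every $i$ and $S$, and it is smooth near $(0,0)$. The distribution of $x$ does not depend on $w$, so

$$\frac{\partial\phi}{\partial w_S}=2^{-d-1}\sum_x\chi_S(x)\ln\frac{P(1,x)}{P(-1,x)}.$$

At $(0,0)$, only $x=\mathbf 1$ contributes, and the derivative is a positive constant $2\kappa_0$. Increase $A$ so that, throughout the box $|\lambda|,\|w\|_\infty\le2/A$, this derivative is at least $\kappa_0$ and all partial derivatives are bounded by a constant.

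Suppose that $\bar z_{i,a}>\bar z_{i,S}+\gamma$. Replacing the coefficients by their ideal values, $\tau\rho\bar z$ at the top and zero elsewhere, changes $\phi$ by $O(\tau/R)$. Therefore

$$H_{P_t}(y_i\mid x_S)-H_{P_t}(y_i\mid x_{S_a})\ge\tau\big(\kappa_0\rho\gamma-O(1/R)\big)\ge\frac{\tau\kappa_0\rho\gamma}2,\tag{7}$$

for a suitable $R=O(1/(\rho\gamma))$.

*Step 3: exchanging parents.* Call a free target $y_i$ *wrong* if its parent set $S$ has $\bar z_{i,S}<\max_a\bar z_{i,a}-\gamma$. Give every wrong target a parent set $S_a$ attaining this maximum. No cycle is created, because these targets have no children.

If more than $h/20$ targets are wrong, then by (4), (5) and (7) the log-likelihood rises by more than

$$\frac h{20}\cdot\frac{\kappa_0\rho\gamma}{4(A+2)T}\ \ge\ \frac{3^{-d}\kappa_0}{240(A+2)c_1}\,\epsilon.$$

Here we used $h\ge n/3$. For small $c_1$, the right side is at least $\epsilon$, which contradicts the $\epsilon$-optimality of $G$.

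Thus at least $0.9h$ targets are free and not wrong. Each gives a valid answer $a_i$. This includes the case in which its parent set $S$ is none of the $S_a$, since then $\bar z_{i,1}\ge0=\bar z_{i,S}$. ∎

### 5.4 The Cost of Involving Every Site

**Lemma 12.** *Under (1), maintaining a graph that is $\epsilon$-optimal at each time with probability $2/3$ requires $\Omega(k\log m/\log k)$ messages in expectation.*

*Proof.* For a cyclic shift $s$ of $\{1,\dots,h\}$, let $\mathcal D_s$ contain one observation for each $u\in\mathcal U$. Its sources come from $u$, and $y_i=x_{s(i)}$. Call $\{y_i,x_{s(i)}\}$ an *$s$-pair*. On $\mathcal D_s$, a graph that joins $f$ of the $s$-pairs has log-likelihood $-(n-f)\ln2$.

By continuity, there is an integer constant $A'$ with the following property. If all but a $2/A'$ fraction of the data consists of copies of $\mathcal D_s$, then every $\epsilon$-optimal graph joins at least $h/2$ of the $s$-pairs. Different shifts share no pairs, and a graph has at most $dn$ edges. So a fixed graph can do this for at most $2dn/h\le5d$ shifts.

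In stage $r=0,1,\dots$, draw a fresh uniform shift $s$ and give each site in turn $(A'k)^r$ copies of $\mathcal D_s$. The earlier stages contain at most $(2/A')(A'k)^r$ blocks in total.

Consider the alternative stream in which only site $j$ receives data in stage $r$. If that site sends nothing, the coordinator keeps a graph chosen independently of $s$. Correctness therefore forces the site to send a message with probability at least $2/3-5d/h\ge1/2$.

On the actual stream, site $j$ either receives a message during stage $r$, or behaves as in the alternative stream up to its first message. Each stage thus has at least $k/2$ messages in expectation. There are $\Omega(\log m/\log k)$ stages. ∎

### 5.5 The Main Theorem

**Theorem 3.** *Assume (1). An algorithm that holds an $\epsilon$-optimal graph at each time with probability at least $2/3$ must use*

$$\Omega\Big(\Big(\frac k{\log k}+\min\Big\{\sqrt{1+\frac k{\log n}}\cdot\frac{n^{2+d/2}}\epsilon,\ \frac{n^3}{\epsilon^2}\Big\}\Big)\log m\Big)\ \text{bits}.$$

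*A deterministic algorithm must use*

$$\Omega\Big(\frac k{\log n}\min\Big\{\frac{n^{2+d/2}}\epsilon,\ \frac{n^3}{\epsilon^2}\Big\}\log m\Big)\ \text{bits}.$$

*Hence, for fixed $d$ and $J\ge2$, Theorems 1 and 2 are tight up to polylogarithmic factors.*

*Proof.* Use the stream of Section 5.3. Since $TR=O(1/\alpha)$, phase $0$ has $O(k|\mathcal U|/\alpha)\le\sqrt m$ observations. So there are $\Omega(\log m)$ complete phases.

Each round yields a blackboard protocol for SELECT. Make the earlier instances and all random tapes public. Every party's state at the start of the round is then public. The sites take turns feeding their signal blocks to the tracking algorithm, and write their messages on the blackboard. Everyone can simulate the coordinator.

A constant number of flag bits, per message and per turn, indicates whether the active site has more to send. If the round uses $\Gamma$ bits, the protocol therefore has length $O(\Gamma+q)$. By Lemma 11, it is correct with probability at least $2/3$ on every input. In each case below, the term $q$ is negligible because $n$ is large.

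For a randomized algorithm, draw the instances independently from the distribution of Lemma 7, and add the expected costs of the rounds.

*Two active sites.* Let $q=2$ and $\gamma=1/40$. Let $L$ be the largest even integer not exceeding $\min\{\binom hd,\ (c_1/(40\alpha))^2\}$. Then $L\ge2$ and (4) holds. By Lemma 7(a), each phase costs

$$\Omega(ThL)=\Omega\Big(\frac{n\sqrt L}\alpha\Big)=\Omega\Big(\frac n\alpha\min\Big\{n^{d/2},\frac1\alpha\Big\}\Big).\tag{8}$$

*Many active sites.* Let $L=\binom hd$, and define

$$\frac1\gamma=\min\Big\{\frac{c_1}{\alpha\sqrt L},\ \sqrt{\frac k{2\ln(100L)}}\Big\},\qquad q=\Big\lceil\frac{2\ln(100L)}{\gamma^2}\Big\rceil\le k.$$

Then (4) holds. If $\gamma\le1/8$, Lemma 7(b) shows that each phase costs

$$\Omega\Big(\frac{ThL}{\gamma^2}\Big)=\Omega\Big(\frac{n\sqrt L}{\alpha\gamma}\Big)=\Omega\Big(\frac n\alpha\min\Big\{\sqrt{\frac{kn^d}{\log n}},\ \frac1\alpha\Big\}\Big).\tag{9}$$

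If $\gamma>1/8$, then $1/\alpha=O(n^{d/2})$ or $k=O(\log n)$. In either case, (8) already implies the last bound in (9). Substituting $\alpha=\epsilon/n$, and taking the largest of the bounds from (8), (9) and Lemma 12, proves the first claim.

*Deterministic algorithms.* Take $L$ and $\gamma$ as in (8). If $k<800\ln L$, then (8) suffices. Otherwise let $q=k$, and in each round choose the most expensive instance given the preceding stream. By Lemma 8, each phase costs $\Omega(TkhL)$, which is $k$ times the bound in (8). ∎

## 6 Special Cases and Extensions

Throughout this section, $d$ and $J$ are fixed and (1) holds.

### 6.1 Trees and Known Orderings

For $d=1$, step 3 of QUERY is a maximum-weight branching problem, which is solvable in polynomial time [12]. Any forest extends to a spanning tree without loss of likelihood, so the problem is that of tracking the Chow–Liu tree.

**Corollary 1.** *The randomized complexity of tracking an $\epsilon$-optimal tree is*

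$$\tilde\Theta\big((k+\min\{\sqrt k\,n^{5/2}/\epsilon,\ n^3/\epsilon^2\})\log m\big)\ \text{bits},$$

*and it is attained with polynomial computation.*

Suppose instead that $d$ is any constant and all graphs must respect a given ordering. Then step 3 separates over the variables, and again takes polynomial time. Theorem 3 still holds: put the sources first, and every comparison graph in Section 5 can be taken to respect the ordering. The communication cost is thus the same when the optimization is computationally easy.

### 6.2 Static Data and Multi-Pass Streams

**Corollary 2.** *Computing an $\epsilon$-optimal graph once, from data held by $k$ sites, requires $\tilde\Omega(\min\{kn^{d+1},\ n^3/\epsilon^2\})$ bits. A centralized streaming algorithm with $p$ passes requires $\Omega(\min\{n^{d+1},\ n^3/\epsilon^2\}/p)$ bits of memory.*

*Proof.* Stop the hard stream at its first query time. With the parameters of (8) and (9), Lemma 7 gives the bounds $\Omega(hL)$ and $\Omega(hL/\gamma^2)$. These imply the first claim, by the same case distinction as in Theorem 3. A streaming algorithm with $s$ bits of memory gives a two-site protocol of length $O(ps)$, which proves the second. ∎

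Sending all tables or a sample matches the first bound, up to polylogarithmic factors and $O(k\log m)$ bits for exchanging data sizes. Storing all tables or a sample matches the second for a constant number of passes, up to logarithmic factors that may include $\log m$.

### 6.3 Pointwise Approximation of the MLE

The goal in [21] is to estimate joint probabilities within a factor $e^{\pm\epsilon}$ of their maximum likelihood values. Suppose that at time $t$, every assignment to every $d+1$ variables has empirical probability at least $\lambda_0$. Run CHECKPOINT with $\eta=\lambda_0\alpha/3$; the proof of Theorem 1 applies to any $\eta$.

With probability $1-\delta$, every count is then estimated within a factor $1\pm\alpha/3$. Use ratios of estimated counts as CPDs. Since $\big(\frac{1+\alpha/3}{1-\alpha/3}\big)^n\le e^\epsilon$, the pointwise guarantee holds simultaneously for all assignments and all graphs in $\mathcal G_d$. For constant $\lambda_0$, the cost is that of Theorem 1.

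### 6.4 Mixtures of Networks

The lower bound depends on the coordinator committing to a single graph. If it may hold a mixture of networks, a standard aggregation rule is much cheaper.

**Corollary 3.** *A mixture $\hat Q$ of networks with $\mathbb E[\ell_t(\hat Q)]\ge\mathrm{OPT}_t-\epsilon$ can be maintained using $\tilde O((k+n^2/\epsilon)\log m)$ bits.*

*Proof.* Round CPD entries up to positive multiples of $\alpha/(2J)$ and normalize. This gives a finite class $\mathcal Q$ that always contains an $(\epsilon/2)$-optimal network, with $\ln|\mathcal Q|=\tilde O(n)$.

Given $M$ independent draws from $P_t$, the progressive mixture rule [6, 20] averages the $M+1$ successive Bayes predictors under the uniform prior on $\mathcal Q$. Its expected log-likelihood is at least $\max_{Q\in\mathcal Q}\ell_t(Q)-\ln|\mathcal Q|/(M+1)$.

Let $s=2\ln|\mathcal Q|/\epsilon$, and track $N$ as in Section 4.3. Forward each observation a Poisson number of times, with mean $s/N$. Whenever $N$ doubles, keep each stored copy with probability $1/2$. In random order, the stored copies are $M$ independent draws from $P_t$, where $M$ is Poisson with mean at least $s$. Hence $\mathbb E[1/(M+1)]\le1/s$. The cost per doubling is $O(k+sb)$. ∎

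For a single network, the same guarantee in expectation implies $3\epsilon$-optimality with probability $2/3$, by Markov's inequality, so Theorem 3 applies. For sufficiently small $\epsilon$, choosing one graph therefore costs a factor $\tilde\Omega(\sqrt{kn^d})$ more than averaging over graphs.

## 7 Conclusion

We determined, up to polylogarithmic factors, the randomized and deterministic communication needed to learn a Bayesian network of bounded in-degree live over a distributed stream. Occasional complete tables, with samples in between, are optimal. No algorithm can save more than polylogarithmic factors by tracking only the parent sets that currently look promising.

Three questions remain. (1) Our bounds are tight for fixed $d$ and $J$, and the exact dependence on a growing table size is open. (2) Our hard streams are adversarial, and data generated by a network in the model class can be cheaper to learn, as the sample bounds for trees in [4] show. (3) We do not know the optimal cost of maintaining a mixture.
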